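# A Short Proof of Coverage for Transductively Standardized Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the finite-sample coverage theorem of Fan and Sesia (2025) for transductively standardized conformal prediction. The algorithm and the guarantee are unchanged. The original argument builds a valid union of exponentially many local prediction sets and then shows that a fast search finds its bounding rectangle. We bypass both steps by following the test residual through the search. On the usual conformal coverage event, one inequality prevents the search from stopping below that residual. The only algebra required is a tangent substitution.

## 1 Introduction

### 1.1 Motivation and Preview of Contributions

Joint prediction intervals for $d$ outputs can be needlessly wide when the residuals have different scales. Standardizing them helps, but estimating the scales from the $n$ calibration points breaks the symmetry between those points and the test point. Fan and Sesia (2025) resolve this with *transductively standardized conformal prediction* (TSCP). Their main theorem states that the rectangle returned by TSCP has coverage at least $1-\alpha$.

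Their proof passes through an object that the algorithm never computes. It divides a conservative rectangle into $(n+1)^d$ cells, builds a prediction set in each, and proves that the union is valid. A two-part reduction lemma then shows that each boundary of the union is attained on one row of cells, and that this row has the monotonicity needed for binary search.

Coverage requires less than this. It is enough that the search does not stop too low when the test residual passes the full conformal test. To stop too low, the search must reject either the interval containing that residual or an interval between it and the calibration mean. Such an interval uses a standard deviation no larger than the one computed with the test residual included. Its threshold is therefore conservative, and the rejection cannot occur. This argument needs neither the union nor any comparison of one cell with another.

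### 1.2 Related Works

The closest work is Fan and Sesia (2025). The algorithm, the oracle scores, the link functions, and the idea of bounding the oracle scores from above are theirs. Their reduction lemma also uses the fact that a sample standard deviation grows as an added point moves away from the mean. Our contribution is to apply that fact once, directly to the test residual.

We prove the theorem at the end of Section 3.4 of their December 2025 version, which concerns their Algorithm 2. A later revision admits signed residuals and already observes that moment assumptions are unnecessary. Its overview describes the same plan, with regional bounds followed by exact computation of the thresholds. Our statements and detailed comparisons refer only to the December 2025 version.

The other ingredients are classical. The rank argument is that of Vovk et al. (2005). Enclosing a full conformal set by bounding its scores appears in Ndiaye and Takeuchi (2019) and Ndiaye (2022). Rousseau and Messoudi (2026) use such an enclosure for a different multivariate method, based on quantile scaling. Our substitution expresses the familiar relation between internally and externally studentized residuals, which goes back at least to Thompson (1935).

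### 1.3 Outline

Section 2 gives the assumptions and the algorithm. Section 3 states three short lemmas and proves the theorem. Section 4 compares the two proofs. Appendix A checks the formulas used to implement the algorithm, and Appendix B proves the lemmas. No external result is assumed.

## 2 Preliminaries

### 2.1 Notation

Fix $n\ge2$, $d\ge1$ and $\alpha\in(0,1)$. Write $[n]=\{1,\dots,n\}$ and $\kappa=\lceil(1-\alpha)(n+1)\rceil$. For scores $V^1,\dots,V^n$, let $\hat Q(V)$ be the $\kappa$-th smallest of $V^1,\dots,V^n,+\infty$. It is nondecreasing in each score. The word "between" always includes the endpoints, taken in either order.

### 2.2 Setup and Data Assumptions

The calibration data are $(X^i,Y^i)_{i\in[n]}$ and the test point is $(X^{n+1},Y^{n+1})$, with $Y^i\in\mathbb R^d$. A pre-trained model supplies a residual function $E$, and we set $E^i=E(X^i,Y^i)\in\mathbb R^d$. The unobserved test residual is denoted by $Z=E^{n+1}$.

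**Assumption 1.** *For each $j\in[d]$, the residuals $E^1_j,\dots,E^{n+1}_j$ are almost surely positive and distinct.*

This is part of the standing assumptions in Section 2.3 of Fan and Sesia (2025), whose moment conditions we do not need. From now on we discard the null event on which it fails.

Let
$$
\hat\mu_j=\frac1n\sum_{i=1}^nE^i_j,\qquad \hat\sigma_j^2=\frac1n\sum_{i=1}^n(E^i_j-\hat\mu_j)^2>0 .
$$
For real $z$, let $\hat\mu_j(z)$ and $\hat\sigma_j(z)$ be the mean and the sample standard deviation (with divisor $n$) of the $n+1$ numbers $E^1_j,\dots,E^n_j,z$. They define the standardization
$$
T_j(t,z)=\frac{t-\hat\mu_j(z)}{\hat\sigma_j(z)} .
$$

### 2.3 The TSCP Algorithm

**Link functions.** With $\rho=n/\sqrt{n+1}$, put $\omega_j(c)=0$ for $c\le-\rho$, put $\omega_j(c)=\infty$ for $c\ge\rho$, and otherwise put
$$
\omega_j(c)=\max\left\{0,\ \hat\mu_j+\hat\sigma_j\,\frac{(n+1)\,c}{\sqrt{n^2-(n+1)c^2}}\right\}. \tag{1}
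$$

**Global thresholds.** The global worst-case scores and their thresholds are
$$
S^i_{\rm gwc}=\max_{l\in[d]}\ \sup_{z\ge0}T_l(E^i_l,z),\qquad G_j=\omega_j\big(\hat Q(S_{\rm gwc})\big).
$$

**Cells.** Sort the calibration residuals in each coordinate and add two endpoints, so that $0=E^{(0)}_j<E^{(1)}_j<\dots<E^{(n)}_j<E^{(n+1)}_j=\infty$. For $m\in[n+1]$ and $h\in[n+1]^d$, define
$$
U^m_j=\min\{E^{(m)}_j,G_j\},\qquad I^m_j=\big[E^{(m-1)}_j,\,U^m_j\big),\qquad R^h=\prod_{l=1}^d I^{h_l}_l .
$$
The *mean index* $h^*$ is chosen so that $E^{(h^*_j-1)}_j\le\hat\mu_j\le E^{(h^*_j)}_j$ for every $j$.

**Local thresholds.** For a nonempty cell $R^h$, define
$$
r_l(h_l)=\inf_{z\in I^{h_l}_l}\hat\sigma_l(z),\qquad c_l=\inf_{0\le z\le G_l}\frac{\hat\mu_l(z)}{\hat\sigma_l(z)},
$$
$$
S^i_{\rm lwc}(h)=\max_{l\in[d]}\left\{\frac{E^i_l}{r_l(h_l)}-c_l\right\},\qquad W_j(h)=\omega_j\big(\hat Q(S_{\rm lwc}(h))\big).
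$$

**Accepted indices.** Let $h(j,m)$ be $h^*$ with its $j$-th entry replaced by $m$. We call $m$ *accepted* in coordinate $j$ if $R^{h(j,m)}\ne\emptyset$ and
$$
B_j(m):=\min\big\{U^m_j,\ W_j(h(j,m))\big\}>E^{(m-1)}_j. \tag{2}
$$
Otherwise $m$ is *rejected*, which Fan and Sesia record by setting the bound to zero.

**Algorithm 1** (TSCP; Algorithm 2 of Fan and Sesia, 2025).

1. If $R^{h^*}=\emptyset$, set $\mathcal L_j=G_j$ for all $j$.
2. Otherwise, for each $j$, set $\mathcal L_j=B_j(K)$, with $K$ found as follows.
   - *Binary search, if $h^*_j$ is accepted.* Start from $a=h^*_j$ and $b=n+1$. While $a<b$, probe $m=\lceil(a+b)/2\rceil$. Set $a=m$ if $m$ is accepted, and $b=m-1$ if it is rejected. At the end, take $K=a=b$.
   - *Backward search, if $h^*_j$ is rejected.* Take $K$ to be the first accepted index in the list $h^*_j-1,\dots,1$. If there is none, set $\mathcal L_j=0$; this convention plays no role below.
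3. Return $\hat C(X^{n+1})=\{y\in\mathbb R^d:\ 0\le E_j(X^{n+1},y)\le\mathcal L_j\text{ for all }j\in[d]\}$.

## 3 Methodology

### 3.1 The Oracle Event and a Blueprint of the Proof

An oracle who knew $Z$ could standardize with all $n+1$ residuals. Its scores, and the event on which it covers the test point, are
$$
S^i=\max_{l\in[d]}T_l(E^i_l,Z_l)\quad(i\in[n+1]),\qquad A=\big\{S^{n+1}\le\hat Q(S^1,\dots,S^n)\big\}.
$$

**Lemma 1** (Vovk et al., 2005). *If $E^1,\dots,E^{n+1}$ are exchangeable, then $\mathbb P[A]\ge1-\alpha$.*

The rest of the proof is deterministic: we show that $A$ implies $Z_j\le\mathcal L_j$ for every $j$.

### 3.2 Two Properties of the Standardization

We need two facts about means and standard deviations. Both come from the substitution $z=\hat\mu_j+\hat\sigma_j\sqrt{n+1}\tan\theta$, which turns $\hat\sigma_j(z)$ into $\hat\sigma_j/\cos\theta$ and $T_j(z,z)$ into $\rho\sin\theta$.

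**Lemma 2.** *For every $j\in[d]$:*

*(a) $\hat\sigma_j(z)$ is a continuous increasing function of $|z-\hat\mu_j|$, with minimum $\hat\sigma_j>0$;*

*(b) $\omega_j$ is nondecreasing, and $\omega_j(T_j(z,z))=z$ for all $z\ge0$.*

### 3.3 Cells Between the Mean and the Test Residual

Define the *test index* $k_l\in[n+1]$ by
$$
E^{(k_l-1)}_l<Z_l\le E^{(k_l)}_l .
$$
A local threshold is designed to be conservative when its own cell contains $Z$. The key observation is that it stays conservative when the cell lies anywhere between the mean and $Z$.

**Lemma 3.** *On the event $A$, the following hold for every $j\in[d]$:*

*(a) $Z_j\le G_j$;*

*(b) $Z_j\le W_j(h)$ whenever $R^h\neq\emptyset$ and each $h_l$ lies between $h^*_l$ and $k_l$.*

### 3.4 Following the Test Residual Through the Search

Lemma 3 covers every cell whose rejection could make the search stop too low. This gives the main result.

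**Theorem 4** (Fan and Sesia, 2025). *If $E^1,\dots,E^{n+1}$ are exchangeable and satisfy Assumption 1, then the output of Algorithm 1 obeys*
$$
\mathbb P\big[Y^{n+1}\in\hat C(X^{n+1})\big]\ge1-\alpha .
$$

**Proof.** By Lemma 1, it suffices to show that $Z_j\le\mathcal L_j$ for all $j$ on the event $A$. If $R^{h^*}=\emptyset$, this is Lemma 3(a). Otherwise fix $j$, write $k=k_j$, and consider any index $m$ with
$$
\min\{h^*_j,k\}\le m\le k. \tag{3}
$$
The order statistics are distinct, $m\le k$, and $Z_j\le G_j$. Therefore
$$
E^{(m-1)}_j<\min\{E^{(m)}_j,Z_j\}\le U^m_j .
$$
So $R^{h(j,m)}$ is nonempty, its other sides being those of $R^{h^*}$. Lemma 3(b) applies to this cell and gives
$$
B_j(m)\ge\min\{E^{(m)}_j,Z_j\}>E^{(m-1)}_j .
$$
Hence every index in (3) is accepted, and $B_j(k)\ge Z_j$.

It follows that either search ends at an accepted index $K\ge k$:

- The binary search probes only indices above $h^*_j$, so every rejected probe exceeds $k$. Thus $b\ge k$ throughout, while $a$ is always accepted.
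- The backward search runs only if $h^*_j$ is rejected, which forces $k<h^*_j$. Since $k$ is accepted, the scan cannot go below it.

If $K=k$, then $\mathcal L_j=B_j(k)\ge Z_j$. If $K>k$, then (2) gives $\mathcal L_j>E^{(K-1)}_j\ge E^{(k)}_j\ge Z_j$. ∎

## 4 Discussion and Future Work

The table shows what becomes of each part of the original proof, apart from the common rank argument.

| Fan and Sesia (2025) | This proof |
|---|---|
| Link functions, from a quadratic inequality solved by cases and a separate bound on standardized values | One substitution |
| Closed forms for the global and local worst cases | Not needed for coverage; recovered in Appendix A |
| Validity of the union of $(n+1)^d$ local sets and of its enclosure | Not needed |
| Reduction of the maximum over all cells to one row, and monotonicity of rejections along that row | One comparison with the test residual, Lemma 3(b) |

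The original reduction lemma also shows that the search finds exactly the largest accepted bound over all cells. That fact is not part of the coverage theorem, and we do not reprove it. The largest accepted bound is at least the one returned by the search, so Theorem 4 also gives coverage if the thresholds are defined by that maximum.

Apart from their symmetry in the data, the mean and standard deviation enter the proof only through Lemma 2. Fan and Sesia raise the problem of replacing them with robust estimates. A natural next step is to look for robust location and scale statistics with the same two properties.

## Appendix A. Additional Algorithmic Details

This appendix confirms that Section 2.3 agrees with the procedure as Fan and Sesia implement it. The proof of Theorem 4 does not use it.

### A.1 Closed Forms

They evaluate the three extrema in Section 2.3 by explicit formulas. These follow from Lemma 2(a) and identity (4) below, which expresses $T_j(t,z)$ as a sinusoid in $\theta$.

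- **Global scores.** The sinusoid tends to $-1/\sqrt{n+1}$ as $z\to\infty$. Its only stationary point is at $z=\hat\mu_j-\hat\sigma_j^2/(t-\hat\mu_j)$, and it has none if $t=\hat\mu_j$. Let $z^*$ be that point if it exists and is nonnegative, and $0$ otherwise. Then
$$
\sup_{z\ge0}T_j(t,z)=\max\big\{T_j(t,0),\ T_j(t,z^*),\ -1/\sqrt{n+1}\big\}.
$$
- **Offsets.** For $z\ge0$, the ratio $f=\hat\mu_j(z)/\hat\sigma_j(z)=-T_j(0,z)$ is positive. As a function of $\theta$ it satisfies $f''=-f$, so it is concave. Thus $c_j$ is the smaller of its values at $z=0$ and $z=G_j$, taking a limit if $G_j=\infty$.
- **Local scales.** By Lemma 2(a), $r_j(m)=\hat\sigma_j$ if $\hat\mu_j\in I^m_j$. Otherwise $r_j(m)$ is the smaller of the values of $\hat\sigma_j(\cdot)$ at the endpoints of $I^m_j$.

### A.2 Empty Cells

Fan and Sesia write the emptiness test in terms of the preimage $\{y:E(X^{n+1},y)\in R^h\}$. They also state that their thresholds do not depend on $X^{n+1}$, so we have read it as a test on $R^h$ itself. For absolute residuals the two tests are identical.

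The proof also works with the preimage test whenever the range of $E(X^{n+1},\cdot)$ is a product of intervals $J_1\times\dots\times J_d$, as for shifted quantile residuals. One only needs $I^m_j$ to meet $J_j$ for each $m$ in (3). This holds for $m=h^*_j$ once Step 1 has been passed. If $m>h^*_j$, the left endpoint of $I^m_j$ lies between a point of $I^{h^*_j}_j\cap J_j$ and $Z_j\in J_j$. If $m=k<h^*_j$, then $I^m_j$ contains $Z_j$.

## Appendix B. Mathematical Proofs

**Proof of Lemma 1.** The statistics $\hat\mu_l(Z_l)$ and $\hat\sigma_l(Z_l)$ are symmetric in all $n+1$ residuals, so $S^1,\dots,S^{n+1}$ are exchangeable. Let $A_i$ be the event that fewer than $\kappa$ of these scores are strictly below $S^i$. The events $A_i$ have equal probability, at least $\kappa$ of them always occur, and $A_{n+1}=A$. Hence $\mathbb P[A]\ge\kappa/(n+1)\ge1-\alpha$. ∎

**Proof of Lemma 2.** Write $u=z-\hat\mu_j=\hat\sigma_j\sqrt{n+1}\tan\theta$ with $|\theta|<\pi/2$. After subtracting $\hat\mu_j$, the numbers $E^1_j,\dots,E^n_j,z$ have sum $u$ and sum of squares $n\hat\sigma_j^2+u^2$. Therefore
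$$
\hat\mu_j(z)=\hat\mu_j+\frac{u}{n+1},\qquad
\hat\sigma_j(z)^2=\hat\sigma_j^2+\frac{u^2}{n+1}=\frac{\hat\sigma_j^2}{\cos^2\theta}.
$$
This proves (a) and gives
$$
T_j(t,z)=\frac{t-\hat\mu_j}{\hat\sigma_j}\cos\theta-\frac{\sin\theta}{\sqrt{n+1}}. \tag{4}
$$
Taking $t=z$ yields $T_j(z,z)=\rho\sin\theta$. Substituting this value into (1) yields
$$
\omega_j(\rho\sin\theta)=\max\{0,\ \hat\mu_j+\hat\sigma_j\sqrt{n+1}\tan\theta\}=\max\{0,z\}.
$$
Both $\sin\theta$ and $\tan\theta$ increase with $\theta$, so $\omega_j$ is nondecreasing on $(-\rho,\rho)$. It equals $0$ to the left of this interval and $\infty$ to the right, which proves (b). ∎

**Proof of Lemma 3.** Suppose $V^i\ge S^i$ for all $i\in[n]$. On $A$ we have $T_j(Z_j,Z_j)\le S^{n+1}\le\hat Q(V)$, so Lemma 2(b) gives
$$
Z_j\le\omega_j\big(\hat Q(V)\big)\qquad\text{for all }j\in[d]. \tag{5}
$$
The scores $V=S_{\rm gwc}$ qualify by definition, which proves (a).

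For (b), fix $l$. Since $h_l$ lies between $h^*_l$ and $k_l$, and $G_l\ge Z_l$,
$$
E^{(h_l-1)}_l\le\max\{\hat\mu_l,Z_l\},\qquad U^{h_l}_l\ge\min\{\hat\mu_l,Z_l\}.
$$
So the closure of the nonempty interval $I^{h_l}_l$ contains a point between $\hat\mu_l$ and $Z_l$. By Lemma 2(a), $0<r_l(h_l)\le\hat\sigma_l(Z_l)$. Also $c_l\le\hat\mu_l(Z_l)/\hat\sigma_l(Z_l)$, because $0\le Z_l\le G_l$. As $E^i_l\ge0$, it follows that
$$
\frac{E^i_l}{r_l(h_l)}-c_l\ \ge\ \frac{E^i_l-\hat\mu_l(Z_l)}{\hat\sigma_l(Z_l)}=T_l(E^i_l,Z_l).
$$
Maximizing over $l$ gives $S^i_{\rm lwc}(h)\ge S^i$, and (5) proves (b). ∎
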